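# Non-reciprocal Rosenzweig–Porter ensemble: A kinetic obstruction to the fractal phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Tomasi and Khaymovich argued that, for a real random potential, non-Hermitian hopping does not affect the fractal phase of the Rosenzweig–Porter model. We determine how far this holds for independent complex Gaussian hopping of variance $N^{-\gamma}$ in one direction and $e^{-g}N^{-\gamma}$ in the other. Let $1<\gamma<2$ and $1\le g=N^{\beta+o(1)}$, and let the potential be real and i.i.d. with a bounded continuous density $\rho$. We prove that, with high probability, all bulk right eigenvectors have fractal dimension $D_q=\max(0,2-\gamma-2\beta)$ for $q>1$. Hence the Hermitian value survives exactly when $\beta=0$. At energy $E$, the eigenvalues become pinned to the site energies at the sharp threshold $g_c=\pi^{3/2}\rho(E)N^{1-\gamma/2}$. Above it, the biorthogonal states occupy single sites, and the intensities of a typical right eigenvector converge in law to the excursion lengths of a Brownian bridge.

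## I. Introduction

A lattice Hamiltonian can be non-Hermitian through gain and loss, or through hopping that prefers one direction. The second mechanism is known to compete with Anderson localization. In the Hatano–Nelson ring [2], a localized state is depinned once the imaginary vector potential exceeds its inverse localization length [3].

The Rosenzweig–Porter (RP) ensemble allows the same question to be asked about states that are extended but not ergodic. It consists of a random potential and all-to-all hopping of variance $N^{-\gamma}$. For $1<\gamma<2$ its eigenvectors occupy $N^{2-\gamma}$ sites. This was found in Ref. [4] and proved in Refs. [5,6].

De Tomasi and Khaymovich [1] introduced a non-Hermitian version with Ginibre hopping. Using a cavity calculation and numerics, they found that a generic complex potential removes the fractal phase, while a real one keeps $D=2-\gamma$. They concluded more broadly that only the potential matters, and that kinetic non-Hermiticity, including that of Hatano–Nelson type, leaves the phase diagram unchanged.

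Later rigorous work on this model has kept the hopping identically distributed. Cipolloni, Erdős and Henheik [7] proved local laws for general RP-type matrices and discussed their non-Hermitian analogue. Fyodorov [8] obtained the joint density of an eigenvalue and its eigenvector for deformed Ginibre matrices by the Kac–Rice method, and applied it to the model of Ref. [1]. Related formulas appear in Refs. [9,10].

Different variances above and below the diagonal have been studied in free probability [11,12]. There the ratio is fixed, and the global eigenvalue density depends on the logarithmic mean of the two variances [12]. A skin layer of width $N/\log N$ was established for noisy Toeplitz matrices in Ref. [13]. To our knowledge, the eigenvectors of the RP model with such asymmetric variances have not been determined.

Here we let the ratio of the variances be $e^{g}$, with $g=N^{\beta+o(1)}$. For a real potential, bulk energies and $1<\gamma<2$, the outcome is the following.

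| Asymmetry | Dimension of right eigenvectors | Phase |
|---|---|---|
| $\beta=0$ | $2-\gamma$ | fractal, as in Ref. [1] |
| $0<\beta<1-\gamma/2$ | $2-\gamma-2\beta$ | fractal |
| $\beta>1-\gamma/2$ | $0$ | localized |

The first line extends the result of Ref. [1] to variances that differ by any power of $N$. The other lines show that, in this family, it extends to no $\beta>0$. The broader conclusion of Ref. [1] therefore fails, although its calculation for Ginibre hopping is not contradicted. Our main tool is a bound on the eigenvector law by a mixture of product measures. It holds for every $N$ and every finite $g>0$.

Section II defines the model and the probes. Section III states and proves the phase diagram and then explains it qualitatively. Section IV lists what remains open.

## II. Model and Methods

Consider the $N\times N$ matrix
$$H_{ij}=\zeta_i\delta_{ij}+M_{ij},\qquad \mathbb E|M_{ij}|^2=S_{ij}=\begin{cases}a=N^{-\gamma},& i<j,\\ b=e^{-g}a,& i\ge j.\end{cases}\tag{1}$$
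The $M_{ij}$ are independent, centered, circular complex Gaussians. The $\zeta_i$ are real, i.i.d. and independent of $M$, with a bounded continuous density $\rho$. A purely imaginary potential is covered by multiplying $H$ by $\mathrm i$. The model of Ref. [1] is $g=0$.

Throughout, $0<\gamma<2$, $1\le g\le\infty$, and $K$ is a compact interval of positive length on which $\rho>0$. We put
$$c=a-b,\qquad W=N/g,$$
so that $a/2\le c\le a$.

For every $g$, the Hermitian and anti-Hermitian parts of $M$ each have i.i.d. entries above the diagonal, with variance between $a/4$ and $a/2$. Thus $g$ changes their correlation and leaves their scale intact.

Conjugation by $\operatorname{diag}(e^{gi/2N})$ turns $S_{ij}$ into $ae^{-d/W}$, where $d\in\{1,\dots,N\}$ is the forward distance from $i$ to $j$ on a ring. In this gauge $g/2N$ plays the role of an imaginary vector potential, and it tends to zero for $\beta<1$.

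### A. Fractal dimensions

Let $R$ and $L$ be right and left eigenvectors with the same eigenvalue. Define three probability vectors by
$$w^R_i\propto|R(i)|^2,\qquad w^L_i\propto|L(i)|^2,\qquad w^{LR}_i\propto|R(i)L(i)|,$$
and put
$$D_q(w)=\frac{\log\sum_iw_i^q}{(1-q)\log N}.$$
The vector $w^{LR}$ is the weight used in Ref. [1], here normalized to total mass one. Like the eigenvalues, it does not depend on the gauge.

Transposing $H$ and reversing the order of the sites preserves its law. We call this symmetry *reflection*. It exchanges left and right eigenvectors.

### B. Conventions and quoted results

A quantity is *negligible* if it is $O(N^{-p})$ for every $p$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. The constants $C,c_0>0$ do not depend on $N$ and may change from line to line. All eigenvalues satisfy $|\operatorname{Im}z|\le\|M\|_{\rm HS}\le N$ w.o.p.

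Besides the Chernoff and Bernstein inequalities, we use four known results.

1. **Kac–Rice formula** [14, Theorem 6.2]. Let $Z:\mathbb R^d\to\mathbb R^d$ be a smooth Gaussian field, nondegenerate at each point and almost surely without degenerate zeros. Its zeros have intensity $p_{Z(t)}(0)\,\mathbb E\big[|\det Z'(t)|\,\big|\,Z(t)=0\big]$.
2. **Rook factorization** [15]. For a Ferrers board with column heights $h_1\le\dots\le h_n$ and rook numbers $\mathsf r_l$,
$$\sum_l \mathsf r_{n-l}\,x(x-1)\cdots(x-l+1)=\prod_{l=1}^n(x+h_l-l+1).$$
3. **Regenerative compositions** [16, Sec. 8]. Let $\Sigma_t$ be a driftless subordinator whose Lévy measure has tail proportional to $p^{-1/2}(1-p)^{1/2}$ in the variable $p=1-e^{-y}$. The ranked jumps of $1-e^{-\Sigma_t}$ have the Poisson–Dirichlet law $\mathrm{PD}(\frac12,\frac12)$. This is the law of the ranked excursion lengths of a Brownian bridge.
4. **Kahan's inequality** [17]. For real $\zeta_i$ and any matrix $M'$, the eigenvalues of $\operatorname{diag}(\zeta)+M'$ can be labeled so that $\sum_i|z_i-\zeta_i|^2\le2\|M'\|_{\rm HS}^2$.

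## III. Results

### A. Phase diagram

**Theorem 1 (fractal phase).** *Let $1\le g=N^{\beta+o(1)}$ with $\beta\ge0$ and $1-\gamma<\beta<1-\gamma/2$. Put $D=2-\gamma-2\beta$. Fix $\varepsilon>0$ and $q>1/2$, $q\ne1$. Then w.o.p., for every eigenvalue with real part in $K$,*
$$|D_q(w^R)-D|\le\varepsilon,\qquad |D_q(w^L)-D|\le\varepsilon,\tag{2}$$
$$D+\min(\beta,D)-\varepsilon\le D_q(w^{LR})\le D+\beta+\varepsilon.\tag{3}$$
*For $q>1$, Eq. (2) also holds at $\beta=1-\gamma/2$, where $D=0$.*

The condition $\beta>1-\gamma$ is automatic for $\gamma>1$. By Eq. (3), the gauge-invariant dimension also drops below $2-\gamma$ when $\beta>0$. It equals $2-\gamma-\beta$ for $\beta\le(2-\gamma)/3$.

The theorem concerns a positive fraction of the spectrum. Indeed, the hopping $M'$ in the ring gauge has $\mathbb E\|M'\|_{\rm HS}^2\le NaW=o(N)$. By Kahan's inequality, the fraction of eigenvalues with real part in $K$ tends in probability to $\int_K\rho$.

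**Theorem 2 (localization and its threshold).** *Let $g_c(x)=\pi^{3/2}\rho(x)N^{1-\gamma/2}$ and fix $\delta>0$.*

*(i) Suppose $(1+\delta)\max_Kg_c\le g\le\infty$. There is $\delta_1>0$ such that the following holds with probability tending to one. Each site $n$ with $\operatorname{dist}(\zeta_n,K)\le N^{-2}$ has its own simple eigenvalue $z_n$, and these include all eigenvalues with real part in $K$. With $\langle L_n|R_n\rangle=1$,*
$$|z_n-\zeta_n|+\max_i\big|R_n(i)\overline{L_n(i)}-\delta_{in}\big|\le e^{-\delta_1g},\qquad \max_iw_i^{R}\ge(\log N)^{-3}.\tag{4}$$

*(ii) Under the same hypothesis, let $n=n(N)$ satisfy $nN^{-\gamma/2}\to\infty$. Conditionally on $\zeta_n\in K$, the ranked entries of $w^R$ for $z_n$ converge in law, in $\ell^1$, to $\mathrm{PD}(\frac12,\frac12)$. In particular, the mean of $\sum_i(w_i^R)^2$ tends to $1/3$.*

*(iii) Suppose $1\le g\le(1-\delta)\min_Kg_c$. With probability tending to one, no eigenvalue with real part in $K$ lies within $N^{-10}$ of the real axis.*

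In case (i), both probes of Ref. [1] show localization. The levels agree with the independent energies $\zeta_n$ up to an error smaller than any power of $N$, so their local statistics are Poisson. The biorthogonal inverse participation ratio tends to one. Part (iii) shows that the constant $\pi^{3/2}$ cannot be lowered.

### B. Analytical derivation

#### 1. One-way hopping

Write $H=A+V$ with independent terms. Here $V$ has i.i.d. Gaussian entries of variance $b$. The matrix $A$ is upper triangular, with diagonal $\zeta$ and Gaussian entries of variance $c$ above it. For $z=x+\mathrm iy$, set
$$\kappa_i=|\zeta_i-z|^2/c,\qquad \mathcal G(z)=(A-z)^{-1},\qquad \ell=N\sqrt c,\qquad\lambda(x)=\pi^{3/2}\rho(x).$$

We have $\mathcal G(z)e_n=u/(\zeta_n-z)$, where $u=u^{(n)}(z)$ is given by $u_n=1$, $u_i=0$ for $i>n$, and
$$u_i=-\frac1{\zeta_i-z}\sum_{j>i}A_{ij}u_j\qquad(i<n).$$
The vector $u^{(n)}(\zeta_n)$ is an eigenvector of $A$.

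Revealing the rows from the bottom gives $|u_i|^2=(\tau_i/\kappa_i)\sum_{j>i}|u_j|^2$. The $\tau_i$ are i.i.d. standard exponentials, independent of $\zeta$. With $Y_i=\log(1+\tau_i/\kappa_i)$ for $i<n$ and $Y_n=\infty$,
$$\|u\|^2=e^{Y_1+\dots+Y_{n-1}},\qquad \frac{|u_i|^2}{\|u\|^2}=e^{-Y_1-\dots-Y_{i-1}}(1-e^{-Y_i}).\tag{5}$$
The $Y_i$ with $i<n$ are i.i.d., and
$$\mathbb P(Y_i>t)=\sqrt c\,e^{-y^2(e^t-1)/c}\int\rho(x+\sqrt c\,h)e^{-h^2(e^t-1)}dh\le C\sqrt{\frac c{e^t-1}}.\tag{6}$$
Uniformly for bounded $x$ and $|y|\le N^{-10}$,
$$c^{-1/2}\,\mathbb P(Y_i>t)\longrightarrow\rho(x)\sqrt{\pi/(e^t-1)}.\tag{7}$$
The integral of this limit over $t>0$ is $\lambda(x)$.

Now use $\mathbb Ee^{\pm\theta Y}=1\pm\theta\int_0^\infty e^{\pm\theta t}\mathbb P(Y>t)dt$ and dominated convergence. For every $\varepsilon>0$ there is $\theta\in(0,\frac12)$ such that, for bounded $x$ and large $N$,
$$\mathbb Ee^{\theta Y_i}\le e^{\theta\sqrt c(\lambda(x)+\varepsilon)}\quad(\text{all }y),\qquad \mathbb Ee^{-\theta Y_i}\le e^{-\theta\sqrt c(\lambda(x)-\varepsilon)}\quad(|y|\le N^{-10}).\tag{8}$$
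The first bound holds for all $y$ because the probability in Eq. (6) decreases with $|y|$.

**Lemma 3.** *Let $\eta\le(\log N)^{-2}$. Apart from at most two arbitrary nonnegative terms, let $Y_1,Y_2,\ldots\ge0$ be independent, obey the upper bound in Eq. (6), and satisfy $\mathbb P(Y_i>\eta)\ge c_0\sqrt{c/\eta}$. Then w.o.p. the first $i$ with $Y_i>\eta$ is at most $n_0=\lceil(c\eta)^{-1/2}\rceil$, and*
$$e^{-Y_1-\dots-Y_{i-1}}(1-e^{-Y_i})\ge\eta/C.$$

*Proof.* The probability that none of the independent terms up to $n_0$ exceeds $\eta$ is at most $e^{-c_0/2\eta}$. By Eq. (6), $\mathbb E\min(Y_i,\eta)\le C\sqrt{c\eta}$. Chernoff's inequality then gives $\sum_{i\le n_0}\min(Y_i,\eta)\le C$ with probability at least $1-e^{-1/\eta}$. The two arbitrary terms add at most $2\eta$. ∎

#### 2. The localized phase

*Proof of Theorem 2(i).* Choose $\varepsilon,\delta_1>0$ so that, for large $N$,
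$$\ell(\lambda(x)+10\varepsilon)\le(1-2\delta_1)g\quad\text{whenever }\operatorname{dist}(x,K)\le1/N.$$
Since $\mathbb E|\zeta_n-z|^{-2\theta}\le C$, Eqs. (5) and (8) give
$$\mathbb E\,\|\mathcal G(z)e_n\|^{2\theta}\,e^{-\theta\ell(\lambda(x)n/N+\varepsilon)}\le C.$$
Sum the random variable on the left over $n$, and integrate it over $\operatorname{dist}(x,K)\le1$, $|y|\le N+1$. By Markov's inequality, the result is at most $N^3$ with probability tending to one.

Call $z$ *admissible* if $\operatorname{dist}(x,K)\le1/N$, $|y|\le N$, and $|z-\zeta_i|\ge N^{-3}$ for all $i$. The function $\|\mathcal Ge_n\|^{2\theta}$ is subharmonic on the disc of radius $N^{-4}$ about such a point. The mean-value inequality and the continuity of $\rho$ give, for all admissible $z$ and all $n$,
$$\|\mathcal Ge_n\|^2\le e^{\ell(\lambda(x)n/N+2\varepsilon)},\qquad \|e_n^{T}\mathcal G\|^2\le e^{\ell(\lambda(x)(1-n/N)+2\varepsilon)}.\tag{9}$$
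The second bound follows by reflection. Powers of $N$ have been absorbed into $e^{\varepsilon\ell}$.

With probability tending to one, we also have $\|V\|\le Ne^{-g/2}$, and the $\zeta_i$ are $3N^{-3}$-separated. At admissible points, therefore,
$$\|V\|\,\|\mathcal G\|\le e^{-\delta_1g-3\varepsilon\ell}.\tag{10}$$
So no $A+tV$ with $0\le t\le1$ has an admissible eigenvalue. Each disc $|z-\zeta_n|<N^{-3}$ with $\operatorname{dist}(\zeta_n,K)\le N^{-2}$ thus contains exactly one eigenvalue of $H$. There are no other eigenvalues with real part in $K$.

On the boundary of such a disc,
$$(H-z)^{-1}-\mathcal G=-\mathcal GV(1+\mathcal GV)^{-1}\mathcal G.\tag{11}$$
By Eq. (9), each diagonal entry of this matrix is at most $2\|V\|e^{\ell(\lambda(x)+4\varepsilon)/2}\le e^{-\delta_1g}$. Also $\mathcal G_{ii}=1/(\zeta_i-z)$. Integrating around the circle gives the bound on the diagonal of the spectral projection $P_n=|R_n\rangle\langle L_n|$. Integrating the trace against $z-\zeta_n$ gives the bound on $z_n-\zeta_n$.

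Next condition on $\zeta_n$ and use the second bound in Eq. (8). W.o.p., for all the sites in question,
$$\|u^{(n)}(\zeta_n)\|^2\ge e^{\ell(\lambda(\zeta_n)n/N-2\varepsilon)}.$$
Apply Eq. (11) to $e_n$, integrate, and use Eqs. (9) and (10). This gives
$$\|P_ne_n-u^{(n)}(\zeta_n)\|\le e^{-\delta_1g}\|u^{(n)}(\zeta_n)\|.\tag{12}$$
Thus $w^R$ agrees with the weights in Eq. (5) up to $Ce^{-\delta_1g}$ in $\ell^1$.

Finally take $\eta=(\log N)^{-2}$. The formula in Eq. (6), at $z=\zeta_n$, gives $\mathbb P(Y_i>\eta)\ge c_0\sqrt{c/\eta}$. Apply Lemma 3 with the arbitrary term $Y_n=\infty$, continuing the sequence past $n$ by independent copies. This proves the last bound in Eq. (4). ∎

*Proof of Theorem 2(ii).* Condition on $\zeta_n=x\in K$. By Eq. (7), the points $(i\sqrt c,Y_i)$, $i<n$, converge to a Poisson process on $(0,\infty)^2$, since $n\sqrt c\to\infty$. By Eq. (6), the terms below $\eta$ contribute at most $C\sqrt\eta$ in mean per unit time. The partial sums therefore converge, together with their jumps, to a driftless subordinator $\Sigma_t$ with Lévy tail (7).

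The weights in Eq. (5) converge to the jumps of $1-e^{-\Sigma_t}$. The mass remaining after time $t$ is $e^{-\Sigma_t}$, which tends to zero, so the ranked weights converge in $\ell^1$. Since $e^y-1=p/(1-p)$, result 3 of Sec. II B identifies the limit. Equation (12) transfers it to $w^R$. Under $\mathrm{PD}(\frac12,\frac12)$ the mean sum of squares is $(1-\frac12)/(1+\frac12)=\frac13$. ∎

#### 3. The eigenvector law at finite asymmetry

Below $g_c$ the perturbation $V$ is no longer small, but a version of Eq. (5) survives. Let $g<\infty$. For a unit vector $v$, put
$$s_i=b+c\sum_{j>i}|v_j|^2,\qquad Y_i=\log(s_{i-1}/s_i).$$
Then $s_0=a$ and $s_N=b$, so
$$Y_i\ge0,\qquad\sum_{i=1}^NY_i=g,\qquad |v_i|^2=\frac ac\,e^{-Y_1-\dots-Y_{i-1}}(1-e^{-Y_i}).\tag{13}$$
For $m\ge0$, define a survival function and its probability density on $t\ge0$:
$$F_{i,m}(t)=e^{-mt-\kappa_i(e^t-1)},\qquad f_{i,m}(t)=(\kappa_ie^t+m)F_{i,m}(t).$$

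**Proposition 4.** *Fix $\zeta$. Let $\mathcal P(z,Y)$ be the mean density of eigenvalues and right eigenvectors of $H$ with respect to $d^2z\,dY_1\cdots dY_{N-1}$. Then*
$$\mathcal P(z,Y)\le\frac{N^2}{\pi c}\sum_{m=0}^\infty\sum_{j,k=1}^N\Omega^m_{jk}\prod_{i\ne j,k}f_{i,m_i}(Y_i),\tag{14}$$
*where*
$$\Omega^m_{jj}=e^{Y_j}F_{j,m}(Y_j),\qquad \Omega^m_{jk}=(m+1)F_{j,m}(Y_j)F_{k,m}(Y_k)\quad(j\ne k).$$
*Here $m_i=m+1$ if $i$ lies on the forward cyclic arc from $j$ to $k$, and $m_i=m$ otherwise. The arc is empty if $j=k$.*

*Proof. Step 1: Kac–Rice.* This step follows the idea of Ref. [8]. Consider the field $(z,v')\mapsto(H-z)\tilde v$, where $\tilde v=(v',1)$ and $v'\in\mathbb C^{N-1}$. Since $H$ has a density, almost surely its eigenvalues are simple and its eigenvectors lie in this chart. At a zero, the complex Jacobian is, up to sign, the determinant of $H-z$ on $\mathbb C^N/\mathbb C\tilde v$. This equals $\operatorname{tr}\operatorname{adj}(H-z)$.

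Put $v=\tilde v/\|\tilde v\|$. The components of $(H-z)v$ are independent, with means $(\zeta_i-z)v_i$ and variances $s_i$. The density of the field at zero is therefore
$$\|\tilde v\|^{-2N}\prod_i(\pi s_i)^{-1}e^{-\kappa_i(e^{Y_i}-1)}.$$
The Fubini–Study measure $\|\tilde v\|^{-2N}d^{2N-2}v'$ projects to
$$\pi^{N-1}\prod_{i<N}d|v_i|^2=(\pi/c)^{N-1}\prod_{i<N}s_i\,dY_i.$$
Hence, with an average over the phases of $v$ understood,
$$\mathcal P=\frac{c^{1-N}}{\pi b}\prod_ie^{-\kappa_i(e^{Y_i}-1)}\;\mathbb E\big[\,|\operatorname{tr}\operatorname{adj}(H-z)|^2\,\big|\,Hv=zv\big].\tag{15}$$

*Step 2: the conditioned matrix.* For $0\le i\le N$, define
$$\langle\phi,\psi\rangle_i=b\sum_j\bar\phi_j\psi_j+c\sum_{j>i}\bar\phi_j\psi_j.$$
For $i\ge1$ this is the covariance form of row $i$ of $M$. For a vector $\psi$, put
$$\alpha_i=\langle v,\psi\rangle_i/s_i,\qquad\chi_i=\psi_i-\alpha_iv_i,\qquad Q_i=\|\psi-\alpha_iv\|_i^2.$$
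Under the conditioning, the rows remain independent. The variable $((H-z)\psi)_i$ is Gaussian with mean $(\zeta_i-z)\chi_i$ and variance $Q_i$.

The forms with indices $i-1$ and $i$ differ by $c\bar\phi_i\psi_i$. Therefore
$$\alpha_{i-1}-\alpha_i=\frac{c\bar v_i\chi_i}{s_{i-1}},\qquad Q_{i-1}-Q_i=c|\chi_i|^2\Big(1-\frac{c|v_i|^2}{s_{i-1}}\Big)=ce^{-Y_i}|\chi_i|^2.$$
Since $Q_0=(a/b)Q_N$, summing the second identity yields
$$Q_i=\sum_jS_{ij}e^{-Y_j}|\chi_j|^2.$$
So the conditioned matrix $H-z$ has the law of the map $\psi\mapsto B\chi$. Here $B$ has independent Gaussian entries with means $(\zeta_i-z)\delta_{ij}$ and variances $S_{ij}e^{-Y_j}$.

The first identity, together with $\alpha_N=v^*\psi$, gives $(1-vv^*)\psi=U\chi$. The matrix $U$ is upper triangular with unit diagonal, and $U_{ij}=cv_i\bar v_j/s_{j-1}$ for $i<j$. Thus $H-z$ has the law of $BU^{-1}(1-vv^*)$.

Now $\operatorname{adj}(1-vv^*)=vv^*$ and $(v^*U)_j=a\bar v_j/s_{j-1}$. Hence
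$$\operatorname{tr}\operatorname{adj}(H-z)\overset{d}=\sum_{j,k}\frac{a\bar v_jv_k}{s_{j-1}}(\operatorname{adj}B)_{jk}.\tag{16}$$

*Step 3: the cofactors.* The off-diagonal entries of $B$ are centered, so distinct terms in the expansion of a cofactor are orthogonal. Therefore
$$\mathbb E|(\operatorname{adj}B)_{jk}|^2=c^{N-1}e^{Y_j-g}\,\Pi_{jk}.$$
Here $\Pi_{jk}$ is the permanent of the matrix $\big(\kappa_ie^{Y_i}\delta_{il}+b/c+\mathbf 1_{i<l}\big)_{i,l}$ with row $k$ and column $j$ deleted.

Apply Cauchy–Schwarz to Eq. (16) and use $|v_i|^2\le s_{i-1}/c$. Equation (15) becomes
$$\mathcal P\le\frac{N^2a}{\pi c^2}\prod_ie^{-\kappa_i(e^{Y_i}-1)}\sum_{j,k}\frac{s_{k-1}}{s_j}\,\Pi_{jk}.\tag{17}$$

Let $X$ be geometric, with $\mathbb P(X=n)=(c/a)e^{-gn}$ for $n\ge0$. Its $l$-th factorial moment is $l!\,(b/c)^l$. For index sets $I,J$ of equal size, expand the permanent of $b/c+\mathbf 1_{i<l}$ in rook numbers of the Ferrers board $\{(i,l)\in I\times J:i<l\}$. The rook factorization gives
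$$\operatorname{per}\big(b/c+\mathbf 1_{i<l}\big)_{I\times J}=\mathbb E\prod_{l\in J}\big(X+\#\{i\in I:i<l\}-\#\{i\in J:i<l\}\big).$$

Expand $\Pi_{jk}$ according to which terms $\kappa_ie^{Y_i}$ are used. For $j\ne k$, the remaining rows and columns are $T\cup\{j\}$ and $T\cup\{k\}$, for some $T$ avoiding $j,k$. For $j=k$, both are $T$. With $m_i=n+\mathbf 1_{i>j}-\mathbf 1_{i>k}$, summing over $T$ gives
$$\Pi_{jk}=\frac ca\sum_{n\ge0}e^{-gn}\,m_k\prod_{i\ne j,k}(\kappa_ie^{Y_i}+m_i),$$
where the factor $m_k$ is absent if $j=k$.

Finally, $\sum_iY_i=g$ implies
$$e^{-gn}\,s_{k-1}/s_j=e^{Y_k}\prod_ie^{-m_iY_i}.$$
Insert both identities into Eq. (17) and use $m=m_j$ as the summation index. For $j\ne k$ we have $m_k=m+1$, so a term with $m=-1$ vanishes. The result is Eq. (14). ∎

#### 4. Discarding configurations

We use Eq. (14) to bound the expected number of eigenvectors with an unwanted property. Assume $g\le N$ and $z\in\mathcal D=K+\mathrm i[-N,N]$. Call the sites $i\ne j,k$ *regular*.

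After averaging over $\zeta$, the product in Eq. (14) is the law of independent variables $Y_i$ defined by
$$\kappa_i(e^{Y_i}-1)+m_iY_i=\tau_i,\tag{18}$$
with $\tau_i$ as before. The remaining one or two variables must bring the sum to $g$. Put
$$\Theta^2=y^2+cm,\qquad r_i=\kappa_i+m=\frac{(\zeta_i-x)^2+\Theta^2}c.$$
At regular sites, Eq. (18) gives
$$\min\Big(1,\frac{\tau_i}{2r_i+1}\Big)\le Y_i\le\frac{\tau_i}{r_i}.\tag{19}$$

Three kinds of configurations contribute a negligible amount, and we discard them.

- **Terms with $m>N^2$.** We have $f_{i,m_i}(t)\le2e^{-mt/2}f_{i,m_i/2}(t)$, and $\Omega^m_{jk}$ supplies the same exponential factor at $j$ and $k$. These terms total at most $N^C2^N\sum_{m>N^2}(m+1)e^{-mg/2}$.
- **Events of the regular sites whose probability is negligible, uniformly in $z,m,j,k$.** For $m\le N^2$ we have $\Omega^m_{jk}\le N^2+1$, except that $\Omega^0_{jj}\le1+\min(e^g,1/\kappa_j)$. These bounds do not involve the regular sites. The last one has integral at most $2|\mathcal D|+\pi c(1+g)$ over $\mathcal D$. All remaining sums and integrals therefore cost only a factor $N^C$.
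- **Large entries when $\Theta^2\ge2c$.** In this case $\Omega^m_{jk}\le(m+1)e^{-r_jY_j/2}$, and likewise with $k$. Using Eq. (19) at the regular sites, we may assume
$$Y_i\le(\log N)^2/r_i\quad\text{for all }i,\text{ including }j\text{ and }k.\tag{20}$$

*Proof of Theorem 2(iii).* Integrate Eq. (14) over $K+\mathrm i[-N^{-10},N^{-10}]$. The terms with $m\le N^2$, other than those with $m=0$ and $j=k$, contribute at most
$$C\,\frac{N^2}{c}\cdot N^2\cdot N^4\cdot g\cdot N^{-10}=O(N^{\gamma/2-1}).$$

In a term with $m=0$ and $j=k$, the regular $Y_i$ have the law (6), and their sum must not exceed $g$. For large $N$ we have $g\le(1-\delta/2)\ell\lambda(x)$. Indeed, $c/a\to1$ if $g\ge\log N$, and $g=o(\ell)$ otherwise. By Eq. (8), the sum is at most $g$ with probability at most $e^{-c_0\ell}$. These terms are therefore discarded. ∎

#### 5. The fractal phase

Assume $1-\gamma<\beta<1-\gamma/2$, and put
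$$\Gamma=cW\to0,\qquad \nu=W\Gamma=\Gamma^2/c=N^{D+o(1)}.$$
Call a site *resonant* if $|\zeta_i-x|\le\Gamma$. A *block* is an interval of sites with length between $W/2$ and $3W$.

**Lemma 5.** *Fix $q>1/2$ and $0<\varepsilon<D$. W.o.p., the variables (13) of every right eigenvector with $x\in K$ have the following properties.*

*(a) For every interval $I$ with $|I|\le N^{-\varepsilon}W\nu$, we have $\big|\sum_{i\in I}Y_i-|I|/W\big|\le\frac14$.*

*(b) In every block, $\sum Y_i^q\le N^\varepsilon\nu^{1-q}$.*

*(c) Every block has at least $c_0\nu$ resonant sites, and $Y_i\ge c_0/\nu$ on at least two thirds of them.*

*Proof.* We show that, after discarding as above, every remaining configuration has these properties.

*Small $\Theta$.* Suppose $\Theta\le\delta_0\Gamma$. W.o.p. there are at least $c_0\delta_0N\Gamma=c_0\delta_0g\nu$ regular sites with $|\zeta_i-x|\le\delta_0\Gamma$ and $\tau_i\ge1$. Here $c_0$ does not depend on $\delta_0$. By Eq. (19), each of them has $Y_i\ge1/(5\delta_0^2\nu)$. For a small constant $\delta_0$ their sum exceeds $g$, which is impossible. We fix such a $\delta_0$ and assume $\Theta>\delta_0\Gamma$ from now on.

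*Concentration.* Now $r_i\ge\delta_0^2\nu$, and Eq. (20) holds. Since $\rho$ is bounded,
$$\mathbb Er_i^{-p}\le C_p\,\Theta\,(c/\Theta^2)^p\qquad(p>\tfrac12),\tag{21}$$
with $C_p\le\pi\|\rho\|_\infty$ for $p\ge1$. At regular sites this gives $\mathbb EY_i^p\le p!\,(C/W)(\delta_0^2\nu)^{1-p}$ for integers $p\ge1$.

Let $\mu$ be the mean of $Y_i$ when $m_i=m$, so that $\mu\le Cc/\Theta$. In Eq. (18), raising $m_i$ from $m$ to $m+1$ lowers $Y_i$ by at most $Y_i/r_i$. The two possible means therefore differ by at most $C/(W\nu)$. Bernstein's inequality, with Eq. (20) at $j$ and $k$, gives w.o.p. for all intervals $I$
$$\Big|\sum_{i\in I}Y_i-\mu|I|\Big|\le(\log N)^3\,\mathcal E(|I|),\qquad \mathcal E(n)=\sqrt{\frac n{W\nu}}+\frac n{W\nu}+\frac1\nu.\tag{22}$$

*The constraint.* Taking $I=\{1,\dots,N\}$ gives
$$|g-N\mu|\le(\log N)^3\mathcal E(N)=o(g).$$
Hence $\mu\sim1/W$, which forces $\Theta\le C\Gamma$. Since $\mathcal E(n)/n$ decreases, we may also replace $\mu$ by $1/W$ in Eq. (22), at the cost of doubling the error. This proves (a).

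By Eq. (21) and Chernoff's inequality, $\sum r_i^{-q}\le C\nu^{1-q}$ in each block w.o.p. Together with Eq. (20), this proves (b).

Each block contains at least $c_0\nu$ regular resonant sites w.o.p., and at least four fifths of them have $\tau_i\ge1/10$. At these sites $r_i\le C\nu$, so Eq. (19) proves (c). ∎

*Proof of Theorem 1.* Divide the sites into $\lfloor g\rfloor$ blocks of nearly equal length, and write $p_i=1-e^{-Y_i}$. By (a), the sum of the $Y_i$ over each block lies in $[\frac14,4]$. The exponential in Eq. (13) is therefore bounded below on the first block and decays geometrically from block to block. By (b) and (c),
$$c_0\nu^{1-q}\le\sum_i(w_i^R)^q\le CN^\varepsilon\nu^{1-q}.$$
Since $\varepsilon$ is arbitrary, this proves Eq. (2) for $w^R$.

By reflection, $w_i^L=(a/c)e^{-\sum_{l>i}Y_l'}p_i'$, where $p_i'=1-e^{-Y_i'}$ and $Y'$ also satisfies (a)–(c). This proves Eq. (2) for $w^L$. It also gives
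$$w_i^{LR}\propto e^{-\Phi_i}\sqrt{p_ip_i'},\qquad 2\Phi_i=\sum_{l<i}Y_l+\sum_{l>i}Y_l'.$$

The resonant sites are the same for $Y$ and $Y'$, so both lower bounds in (c) hold on at least a third of them. Using this for the lower bounds and Cauchy–Schwarz for the upper bounds, each block satisfies
$$c_0\le\sum\sqrt{p_ip_i'}\le4,\qquad c_0\nu^{1-q}\le\sum(p_ip_i')^{q/2}\le N^\varepsilon\nu^{1-q}.$$

By (a), $\Phi$ varies by at most $\frac14$ over distances up to $N^{-\varepsilon}W\nu$. Let $\varpi$ be the probability vector on the blocks that is proportional to $e^{-\Phi}$ at their first sites. Then
$$\sum_i(w_i^{LR})^q=N^{O(\varepsilon)}\nu^{1-q}\sum_\alpha\varpi_\alpha^q,\qquad\max_\alpha\varpi_\alpha\le\frac{CN^\varepsilon}{\min(g,\nu)}.$$
The sum $\sum_\alpha\varpi_\alpha^q$ lies between $\lfloor g\rfloor^{1-q}$ and $(\max_\alpha\varpi_\alpha)^{q-1}$. This proves Eq. (3).

It remains to treat $\beta=1-\gamma/2$. Let $\eta=N^{-\varepsilon}$ with $0<\varepsilon<\min(\gamma,2-\gamma)$. If $\Theta^2\ge c/\eta$, then Eqs. (20) and (21) and Chernoff's inequality give w.o.p.
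$$\sum_iY_i\le C(\log N)^2\ell\sqrt\eta<g.$$
These terms are discarded.

If $\Theta^2<c/\eta$, a regular site with $|\zeta_i-x|\le\sqrt{c/\eta}$ and $\tau_i>5$ has $Y_i>\eta$, by Eq. (19). Moreover $Y_i\le\log(1+\tau_i/\kappa_i)$, so the upper bound in Eq. (6) holds. Since $n_0\le N$, Lemma 3 gives $\max_iw_i^R\ge N^{-\varepsilon}/C$. Together with reflection, this proves Eq. (2) with $D=0$ for $q>1$. ∎

### C. Qualitative understanding of the results

The following picture is not used in the proofs. The variance $s_i$ of the hopping field that an eigenvector produces at site $i$ falls from $a$ at one end to $e^{-g}a$ at the other. It loses a factor $e$ every $W=N/g$ sites, so each site is effectively fed by only $W$ others.

The golden rule then gives the width $\Gamma\sim aW$ in place of $aN$. The value $\Gamma=N(a-b)/\log(a/b)$ used above contains the logarithmic mean found in Ref. [12]. A right eigenvector occupies the fraction $\Gamma$ of a skin layer of $W$ sites, which makes $W\Gamma\sim N^{2-\gamma}/g^2$ sites in all. One factor $1/g$ comes from the layer, and the other from the narrower miniband.

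The fractal phase ends when this number is of order one. The constant $g_c/N$ is the growth rate per site of $\log\|u\|^2$ in the one-way model. Theorem 2 is thus the all-to-all counterpart of the Hatano–Nelson depinning criterion [2,3].

## IV. Conclusions

In the ensemble (1) with a real potential and $1<\gamma<2$, the bulk fractal dimension $2-\gamma$ survives any hopping asymmetry with $1\le g=N^{o(1)}$. An asymmetry $g=N^\beta$ with $\beta>0$ lowers it, and above $g_c$ the states are localized. The phase diagram therefore depends on the kinetic term, even though the Hermitian and anti-Hermitian parts of the hopping keep their RP scale.

We have not determined the dimension of $w^{LR}$ for $(2-\gamma)/3<\beta<1-\gamma/2$, where Eq. (3) gives only bounds. The level statistics inside the fractal phase, the critical window around $g_c$, and the extension to non-Gaussian hopping also remain open.

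## References

[1] G. De Tomasi and I. M. Khaymovich, *Non-Hermitian Rosenzweig-Porter random-matrix ensemble: Obstruction to the fractal phase*, arXiv:2204.00669.

[2] N. Hatano and D. R. Nelson, Phys. Rev. Lett. **77**, 570 (1996).

[3] I. Ya. Goldsheid and B. A. Khoruzhenko, Phys. Rev. Lett. **80**, 2897 (1998).

[4] V. E. Kravtsov, I. M. Khaymovich, E. Cuevas and M. Amini, New J. Phys. **17**, 122002 (2015).

[5] P. von Soosten and S. Warzel, Lett. Math. Phys. **109**, 905 (2019).

[6] L. Benigni, Ann. Inst. H. Poincaré Probab. Statist. **56**, 2822 (2020).

[7] G. Cipolloni, L. Erdős and J. Henheik, *On a Rosenzweig-Porter-type model*, arXiv:2607.02446.

[8] Y. V. Fyodorov, *Kac-Rice inspired approach to non-Hermitian random matrices*, arXiv:2506.21058.

[9] M. Disertori and Y. V. Fyodorov, *Gradual eigenvector ergodization in coupled Ginibre matrices*, arXiv:2604.23708.

[10] S. Dubova, K. Yang, H.-T. Yau and J. Yin, *Gaussian statistics for left and right eigenvectors of complex non-Hermitian matrices*, arXiv:2403.19644.

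[11] K. Dykema and U. Haagerup, Amer. J. Math. **126**, 121 (2004).

[12] S. Belinschi, Z. Yin and P. Zhong, *The Brown measure of a sum of two free random variables, one of which is triangular elliptic*, Adv. Math. (2024).

[13] A. Basak, M. Vogel and O. Zeitouni, *Localization of eigenvectors of non-Hermitian banded noisy Toeplitz matrices*, arXiv:2103.17148.

[14] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields* (Wiley, 2009).

[15] J. R. Goldman, J. T. Joichi and D. E. White, Proc. Amer. Math. Soc. **52**, 485 (1975).

[16] A. Gnedin and J. Pitman, Ann. Probab. **33**, 445 (2005).

[17] W. Kahan, Proc. Amer. Math. Soc. **48**, 11 (1975).
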